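# Selection of Coarse Correlated Equilibria by Distributed Learning: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

In Marden's payoff-based learning rule, agents repeat short sequences of actions and revise them according to their moods. We determine the stochastically stable states of this rule in every finite interdependent game. The proof balances probability flow across the level sets of one function and needs no resistance trees. When payoffs are also generic, we obtain Marden's selection theorem: the rule selects the most efficient of the coarse correlated equilibria it can sustain, or efficient action profiles if there are none. Under interdependence alone, the hypothesis of Marden's 2013 extended abstract, that theorem is false, as a 2×3 game shows. We give a necessary and sufficient condition for it to hold.

## 1 Introduction

This paper concerns learning by agents who see only their own actions and payoffs. Such *completely uncoupled* rules [FY06] can guide a population to good outcomes without any communication.

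One family of these rules gives each agent a mood that controls how it searches. Young [You09] introduced moods to reach pure Nash equilibria. Later variants select efficient pure Nash equilibria [PY12] and efficient action profiles [MYP14]. Marden [Mar13] let agents repeat sequences of actions and stated that, in interdependent games, the resulting rule selects efficient coarse correlated equilibria. Borowski, Marden and Shamma [BMS15] gave a related rule that uses a common random signal.

The standard tool in this area is the theory of resistance trees [You93]. One finds the recurrent classes of the unperturbed process, estimates the resistances between them, and compares spanning trees. This is the method announced in [Mar13], where the proof is omitted. It is carried out for related rules in [PY12, BMS15, TLL25, SM26]. The extended abstract [Mar13] has a journal version [Mar17], whose text we have not been able to consult. Our statements about Marden's rule and theorem refer to [Mar13].

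Our contribution is a direct proof in three lemmas. It rests on one observation: an agent's baseline payoff cannot fall unless the agent becomes discontent. This gives a function on states that increases only when a discontent agent becomes content, and the probability of an increase is controlled by its size. We then only have to find some way of decreasing the function from each state. Where the process goes afterwards is irrelevant, so no resistances between equilibria and no trees are needed.

The proof also shows that the theorem needs a correction. An agent judges a deviation over one pass through its own sequence, whereas coarse correlated equilibrium averages over the whole joint cycle. The two tests agree for generic payoffs, but not in all interdependent games, and the statement in [Mar13] can fail (Proposition 3). We prove the correct statement for the same rule and all finite interdependent games (Theorem 1). It implies the original statement in every game where that statement is true (Corollary 2).

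Several ingredients are borrowed. Using interdependence to unsettle content agents goes back to [You09]. Charging each agent for becoming content is a standard step in the tree proofs; see [MYP14, SM26]. Flow balance across a cut is classical [Kel79]. Comparing stationary probabilities through hitting probabilities is also classical [AF02], and is applied to perturbed chains in [Ell00, BL16].

## 2 Preliminaries

A game $G$ has agents $N=\{1,\dots,n\}$, finite action sets $\mathcal A_i$, and utilities $U_i:\mathcal A\to[0,1)$, where $\mathcal A=\prod_i\mathcal A_i$. Utilities extend linearly to distributions on $\mathcal A$. A distribution $q$ is a *coarse correlated equilibrium*, written $q\in\mathrm{CCE}$, if
$$U_i(q)\ \ge\ \sum_{a\in\mathcal A}q_a\,U_i(a_i',a_{-i})\qquad\text{for all } i\in N,\ a_i'\in\mathcal A_i .$$
It is *efficient* if it maximizes $\sum_iU_i(q)$ over CCE.

We use three elementary facts about a finite Markov chain $P$ with a unique stationary distribution $\mu$.

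**Paths.** Since $\mu(x)P(x,y)\le\mu(y)$, every path $x_0,\dots,x_k$ satisfies
$$\mu(x_0)\prod_{j<k}P(x_j,x_{j+1})\ \le\ \mu(x_{k-1})P(x_{k-1},x_k)\ \le\ \mu(x_k).\tag{1}$$

**Cuts.** The stationary flow out of a set $S$ equals the flow into it:
$$\sum_{x\in S,\,y\notin S}\mu(x)P(x,y)=\sum_{x\notin S,\,y\in S}\mu(x)P(x,y).\tag{2}$$

**Excursions.** Let $\tau_y$ be the first time $t\ge1$ at which the chain is at $y$. For distinct recurrent states $y,z$,
$$\mu(z)\Pr\nolimits_z[\tau_y<\tau_z]=\mu(y)\Pr\nolimits_y[\tau_z<\tau_y].\tag{3}$$
This is the balance equation of the chain observed only on $\{y,z\}$.

We write $f\lesssim g$ if $f\le Kg$ for all small $\epsilon>0$, with $K$ independent of $\epsilon$. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

## 3 Algorithm Description

We restate the rule of [Mar13] in lighter notation. Its parameters are an integer $w\ge1$, a constant $c>n$, and a rate $\epsilon\in(0,1)$.

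### 3.1 Notation

Each agent plays in *blocks*. A block is one pass through a sequence of at most $w$ actions, and it *pays* the agent's average utility during that pass. Blocks of different agents need not be synchronized. The state of agent $i$ consists of:

- a mood: content, discontent, hopeful or watchful;
- a baseline sequence $b_i$, of length $l_i\le w$, and a baseline payoff $v_i$;
- a timer, if the agent is hopeful or watchful;
- the sequence being played, the position in it, and the average payoff so far, if a block is in progress.

Stored payoffs are averages of at most $w$ values of $U_i$, so the set $X$ of joint states is finite.

### 3.2 Formal Algorithm Description

An agent chooses a sequence when a block starts, and updates its mood and baseline when the block ends. Below, $u$ is what the block pays. Agents randomize independently.

**Content.** With probability $1-\epsilon^c$ the agent plays $b_i$. Otherwise it plays a uniformly chosen constant sequence of length $l_i$. A block whose sequence differs from $b_i$ is an *experiment*.

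- After an experiment the agent stays content. It adopts the sequence and $u$ as its baseline if $u>v_i$, and otherwise keeps the old baseline.
- After playing $b_i$, it becomes hopeful if $u>v_i$ and watchful if $u<v_i$. If $u=v_i$, it stays content, except that with probability $\epsilon^{2c}$ it becomes discontent. We call this last event a *lapse*.

**Hopeful or watchful.** On entering either mood, the agent sets a timer $L$, uniform on $\{w+1,\dots,w^n+w\}$. It plays $b_i$ for $L$ blocks and reacts only to the last one, the *test*.

- A hopeful agent becomes content with baseline payoff $u$ if $u\ge v_i$, and otherwise becomes watchful.
- A watchful agent becomes discontent if $u<v_i$, and otherwise becomes hopeful.

**Discontent.** The agent plays a uniformly chosen sequence of length at most $w$, and then records that sequence and $u$ as its baseline. With probability $\epsilon^{1-u}$ it becomes content, which we call an *acceptance*. Otherwise it stays discontent.

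This defines a Markov chain $P^\epsilon$ on $X$. Its limit $P^0$ as $\epsilon\to0$ is the same chain with no new experiments, no lapses and no acceptances. A path is *free* if it has positive probability under $P^0$. We show below that $P^\epsilon$ has a unique stationary distribution $\mu^\epsilon$ in the games we consider. A state $x$ is *stochastically stable* if $\lim_{\epsilon\to0}\mu^\epsilon(x)>0$.

## 4 Main Result

Consider a state in which every agent is content and none is experimenting. Its *baseline play* $a(0),a(1),\dots$ arises when each agent keeps cycling through $b_i$ from its current position. This play has period $M=\prod_il_i$.

The state is *settled* if, under baseline play, every block of every agent $i$ pays $v_i$, including the block in progress. Let $Z$ be the set of settled states. Under $P^0$, a settled state stays in $Z$ and returns to itself after $M$ periods. For $z\in Z$, let $q(z)$ be the empirical distribution of one period of baseline play, and define the welfare
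$$W(z)=\sum_iv_i=\sum_iU_i(q(z)).$$
Every action profile is repeated forever in some settled state with all $l_i=1$. Hence
$$\max_{z\in Z}W(z)=W^*:=\max_{a\in\mathcal A}\sum_iU_i(a).$$

Let $X^*=\{z\in Z:q(z)\in\mathrm{CCE}\}$. Let $E$ be the set of $z\in Z$ at which no experiment can succeed against baseline play, that is,
$$\frac1{l_i}\sum_{t\in B}U_i(a_i',a_{-i}(t))\le v_i\tag{4}$$
for every agent $i$, every action $a_i'$, and every complete block $B$ of $i$. Averaging (4) over $M/l_i$ consecutive blocks shows that $E\subseteq X^*$.

**Definition 1** (Interdependence [You09]). The game is *interdependent* if, for each profile $a$ and each nonempty $J\subsetneq N$, there are $i\notin J$ and $a_J'$ with $U_i(a_J',a_{-J})\ne U_i(a)$.

**Theorem 1.** *Let $G$ be a finite interdependent game in which all agents follow the rule of Section 3. If $E\neq\emptyset$, the stochastically stable states are exactly the maximizers of $W$ on $E$. If $E=\emptyset$, they are exactly the settled states with $W=W^*$.*

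The theorem of [Mar13] makes the same assertion with $X^*$ in place of $E$. We call that assertion **(M)**. Here we read its conditions as referring to settled states. The printed conditions do not mention moods, and without this reading they would admit states in which everyone is discontent, which are never stochastically stable.

Call the payoffs *generic* if, for each $i$ and each $k\le w$, distinct multisets of $k$ action profiles have distinct sums of $U_i$. This excludes finitely many hyperplanes in the space of payoffs.

**Corollary 2.** *Let $G$ be a finite interdependent game.*

*(a) Statement (M) holds if and only if every maximizer of $W$ on $X^*$ belongs to $E$. In particular, it holds if $X^*=\emptyset$.*

*(b) If the payoffs are generic, then $E=X^*$ and (M) holds.*

*(c) Suppose that, for some $k\le w$, an efficient coarse correlated equilibrium has all its probabilities in $\frac1k\mathbb Z$. Then every stochastically stable state induces an efficient coarse correlated equilibrium.*

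**Proposition 3.** *There is an interdependent 2×3 game in which, for $w=3$, the set $X^*$ is nonempty but no stochastically stable state induces a coarse correlated equilibrium.*

### 4.1 Proof of Theorem 1

Define
$$\Phi(x)=\sum_{i\text{ not discontent at }x}(1-v_i).$$
Then $\Phi$ vanishes exactly on the set $\mathcal D$ of states where everyone is discontent, and $\Phi=n-W$ on $Z$.

Agent $i$'s contribution to $\Phi$ increases only at an acceptance. It then goes from $0$ to $1-u$, and this has probability $\epsilon^{1-u}$. Thus no contribution increases along a free path. Also, any transition $x\to y$ that increases $\Phi$ requires a discontent agent at $x$ and satisfies
$$P^\epsilon(x,y)\le\epsilon^{\Phi(y)-\Phi(x)}.\tag{5}$$

A *descent* from $x$ is a path from $x$ to a state with smaller $\Phi$.

**Lemma 1.** *Suppose $x\notin\mathcal D$ has no free descent. Then no agent is discontent at $x$, and a free path leads from $x$ to $Z$.*

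*Proof.* Every agent's contribution to $\Phi$ is constant along every free path from $x$. So the set $J\ne N$ of discontent agents never changes, and each $i\notin J$ keeps its $b_i$ and $v_i$.

After $w$ periods, all blocks in progress at $x$ have ended. From then on each $i\notin J$ cycles through $b_i$, while the agents in $J$ can play any prescribed actions by drawing sequences of length one. Put $M=\prod_{i\notin J}l_i\le w^n$ and prescribe any $M$-periodic actions for $J$. Joint play is then $M$-periodic, whatever timers are drawn.

We claim that *every block of an agent $i\notin J$ that starts in this periodic regime pays $v_i$.* Suppose one pays $u\ne v_i$. Mark this block and every $(M/l_i)$-th block after it, so that all marked blocks pay $u$.

Agent $i$ eventually sets a new timer. Indeed, a running timer ends either in a new timer or in contentment, and a content agent sets a timer by the end of the next marked block. The timer ranges over $w^n\ge M/l_i$ consecutive integers, so we may choose each new timer to make its test a marked block. Within two tests, the agent raises its baseline payoff if $u>v_i$, and becomes discontent if $u<v_i$. Either outcome gives a free descent. This proves the claim.

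Suppose $J\neq\emptyset$. Let $J$ play a constant profile $a_J$, and let $a$ be the joint profile in some period $t\ge 2w$. Interdependence gives $i\notin J$ and $a_J'$ with $U_i(a_J',a_{-J})\ne U_i(a)$. Now let $J$ play $a_J'$ instead in the periods congruent to $t$ modulo $M$. The block of $i$ containing $t$ has length $l_i\le M$, so exactly one of its payoffs changes. By the claim, it pays $v_i$ under both prescriptions, a contradiction.

Hence $J=\emptyset$, and all late blocks pay the baseline payoffs. Watchful agents then become hopeful, hopeful agents become content, and content agents stay content. The path reaches $Z$. ∎

At a settled state, a lapse gives a descent. So by Lemma 1 every state outside $\mathcal D$ has a descent of positive probability, and $\mathcal D$ is reachable from everywhere.

Fix an action profile. Let $d\in\mathcal D$ be the state that results when all agents, being discontent, play this profile as blocks of length one and stay discontent. Every state of $\mathcal D$ has a free path to $d$. Therefore $P^\epsilon$ has a single recurrent class, which contains $d$, and a unique stationary distribution $\mu=\mu^\epsilon$. By (1),
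$$\mu(x)\lesssim\mu(d)\qquad\text{for }x\in\mathcal D.\tag{6}$$

**Lemma 2.** *If $x$ has a descent of probability $\gtrsim\epsilon^r$, then $\mu(x)\lesssim\epsilon^{\Phi(x)-r}\mu(d)$.*

*Proof.* We use induction over the finitely many values of $\Phi(x)$. Let $S=\{y:\Phi(y)\ge\Phi(x)\}$. Apply (1) to the descent, stopped at its first exit from $S$, and then apply (2):
$$\epsilon^r\mu(x)\ \lesssim\sum_{y\in S,\,y'\notin S}\mu(y)P^\epsilon(y,y')\ =\sum_{y\notin S,\,y'\in S}\mu(y)P^\epsilon(y,y').$$
Consider a nonzero term on the right. By (5), $y$ has a discontent agent and $P^\epsilon(y,y')\le\epsilon^{\Phi(x)-\Phi(y)}$. By Lemma 1, either $y\in\mathcal D$ or $y$ has a free descent. So $\mu(y)\lesssim\epsilon^{\Phi(y)}\mu(d)$, by (6) in the first case and by the induction hypothesis in the second. Each term is therefore $\lesssim\epsilon^{\Phi(x)}\mu(d)$. ∎

Put $h(z)=2c$ for $z\in E$, and $h(z)=c$ for $z\in Z\setminus E$.

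**Lemma 3.** *For every $z\in Z$, we have $\mu(z)\asymp\epsilon^{\Phi(z)-h(z)}\mu(d)$.*

*Proof.* Suppose that one agent experiments during baseline play from $z$, with no lapse and no other experiment. Any timer is set after the experiment starts, and at least $w$ blocks precede its test. The experiment lasts at most $w$ periods. Hence:

(∗) The other agents keep playing their baselines throughout the experiment, and every test starts after the experiment has ended.

*Upper bound.* A lapse gives a descent from $z$ of probability $\gtrsim\epsilon^{2c}$. If $z\notin E$, an experiment violating (4) succeeds by (∗), which gives a descent of probability $\gtrsim\epsilon^c$. Apply Lemma 2.

*Lower bound.* By (3), it suffices to show that $z$ is reachable from $d$, with
$$\Pr\nolimits_d[\tau_z<\tau_d]\gtrsim\epsilon^{\Phi(z)},\qquad\text{and that}\qquad\Pr\nolimits_z[\tau_d<\tau_z]\lesssim\epsilon^{h(z)}.\tag{7}$$

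Starting from $d$, let the agents reproduce the baseline play of $z$. Agent $i$ uses sequences of length one for the remainder of any block it has in progress at $z$. It then draws $b_i$, receives $v_i$, accepts, and continues with $b_i$. This path reaches $z$ at a multiple of $M$, and its probability is $\asymp\prod_i\epsilon^{1-v_i}=\epsilon^{\Phi(z)}$. Discarding the part before its last visit to $d$ gives the first estimate in (7).

Starting from $z$, the chain returns to $z$ after $M$ periods unless an experiment or a lapse occurs in those periods. This gives the second estimate when $z\notin E$.

Now let $z\in E$. Suppose that one experiment starts in the first $M$ periods, and that no other experiment or lapse follows. By (∗) and (4), the experiment fails and every test pays the baseline payoff. So each disturbed agent is content again after at most two tests, with its baseline and block boundaries unchanged. The chain thus returns to $z$, with nobody becoming discontent, within a time $T\ge M$ that does not depend on $\epsilon$. To reach $d$ first, it needs a lapse or two experiments in the first $T$ periods. This has probability $\lesssim\epsilon^{2c}$. ∎

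*Proof of Theorem 1.* By Cramer's rule, each $\mu^\epsilon(x)$ is a ratio of finite linear combinations of real powers of $\epsilon$. Being bounded, it converges as $\epsilon\to0$. The limit is stationary for $P^0$, so it is supported on the recurrent states of $P^0$.

Such a state has no free descent, because no free path could lead back. By Lemma 1 it lies in $\mathcal D$ or leads freely to $Z$. In the latter case it lies in $Z$, since $Z$ is closed under $P^0$. Thus $\mu(\mathcal D\cup Z)\to1$.

On $Z$, put $g=\Phi-h=n-W-h$, and let $g^*$ be its minimum. Since $c>n$, we have $g^*<0$. By (6) and Lemma 3, $1\asymp\epsilon^{g^*}\mu(d)$. Consequently
$$\mu(\mathcal D)\to0,\qquad \mu(z)\asymp\epsilon^{g(z)-g^*}\quad(z\in Z).$$
The stochastically stable states are therefore the minimizers of $g$.

We have $g\le n-2c<-c$ on $E$, and $g>-c$ on $Z\setminus E$. So the minimizers are the maximizers of $W$ on $E$ if $E\ne\emptyset$, and the maximizers of $W$ on $Z$ otherwise. ∎

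### 4.2 Proof of Corollary 2

(a) If $X^*=\emptyset$, then $E=\emptyset$ and Theorem 1 gives (M). So let $X^*\neq\emptyset$. If $E$ contains all maximizers of $W$ on $X^*$, then $E$ and $X^*$ have the same maximizers, and Theorem 1 again gives (M).

Conversely, assume (M). Suppose $E$ were empty. A settled state with all $l_i=1$ that repeats a profile of welfare $W^*$ would then be stochastically stable, and so would lie in $X^*$. That profile would be a Nash equilibrium, which puts the state in $E$, a contradiction. Hence $E\neq\emptyset$. The maximizers on $X^*$ are stochastically stable by (M), so they lie in $E$ by Theorem 1.

(b) At a settled state $z$, all complete blocks of agent $i$ have the same length and pay the same amount. By genericity, they contain the same multiset of profiles. Each therefore has empirical distribution $q(z)$, and (4) is exactly the condition $q(z)\in\mathrm{CCE}$.

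(c) Write the equilibrium as the empirical distribution of a list of $k$ profiles. Let the agents play this list in synchronized blocks of length $k$. The resulting settled state satisfies (4), so it lies in $E$. As $E\subseteq X^*$, every maximizer of $W$ on $E$ induces an efficient coarse correlated equilibrium. ∎

### 4.3 Proof of Proposition 3

Agent 1 chooses the row and agent 2 the column. The utilities are the following entries divided by 5; we calculate with the undivided entries.

| | $s_1$ | $s_2$ | $s_3$ |
|---|---|---|---|
| $r_1$ | 1, 3 | 1, 4 | 4, 3 |
| $r_2$ | 0, 1 | 3, 0 | 3, 1 |

The game is interdependent, because $U_1$ is nonconstant on each row and $U_2$ is nonconstant on each column. Write $jk$ for the profile $(r_j,s_k)$.

*The set $X^*$ is nonempty.* The baselines $(r_1,r_2)$ and $(s_1,s_2,s_3)$ generate the cycle $11,22,13,21,12,23$. Agent 1's block totals are $1+3$, $4+0$ and $1+3$. Agent 2's are $3+0+3$ and $1+4+1$. Every block therefore pays 2, and we obtain a settled state. Its distribution is uniform, and every constant deviation from it also pays 2.

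*The set $E$ is empty.* Let $q\in\mathrm{CCE}$, and put $\alpha=q_{11}+q_{13}$ and $\gamma=q_{21}+q_{23}$. The constraints for deviating to $r_2$, $s_1$, $r_1$ and $s_2$ are, in this order,
$$\alpha\ \ge\ 2q_{12}\ \ge\ 2q_{22}\ \ge\ \gamma\ \ge\ \alpha .$$
All are equalities, so $q_{12}=q_{22}=1/6$ and each row has probability $1/2$.

Since $w=3$, at any state of $X^*$ agent 1's baseline must have length two and use each row once. Some block of agent 1 contains the profile $12$. Playing $r_2$ throughout that block changes only this profile, and raises its payoff from 1 to 3. This violates (4).

By Theorem 1, every stochastically stable state repeats the unique welfare-maximizing profile $(r_1,s_3)$. This is not a coarse correlated equilibrium, because agent 2 prefers $s_2$. ∎

## 5 Conclusion

In every finite interdependent game, Marden's rule selects the most efficient settled states at which no one-block experiment succeeds. If there are none, it selects the settled states of maximal welfare. With generic payoffs this is the selection stated in [Mar13], and without genericity the two can differ.

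The argument used only that baseline payoffs never fall outside discontent, that discontent agents can always bring about a decrease of $\Phi$, and that settled states have known exit rates. It would be interesting to see whether it also simplifies the analysis of rules such as that of [PY12], in which the probability of adopting a successful experiment depends on the gain.

## References

[AF02] D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs*, Chapter 2. Unfinished monograph, 2002.

[BL16] V. Betz and S. Le Roux. Multi-scale metastable dynamics and the asymptotic stationary distribution of perturbed Markov chains. *Stochastic Processes and their Applications*, 126, 2016. arXiv:1412.6979.

[BMS15] H. P. Borowski, J. R. Marden, and J. S. Shamma. Learning efficient correlated equilibria. arXiv:1512.02160, 2015. See also: Learning to play efficient coarse correlated equilibria. *Dynamic Games and Applications*, 9:24–46, 2019.

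[Ell00] G. Ellison. Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Review of Economic Studies*, 67:17–45, 2000.

[FY06] D. P. Foster and H. P. Young. Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1:341–367, 2006.

[Kel79] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[Mar13] J. R. Marden. Selecting efficient coarse correlated equilibria through distributed learning. Extended abstract, April 2013.

[Mar17] J. R. Marden. Selecting efficient correlated equilibria through distributed learning. *Games and Economic Behavior*, 106:114–133, 2017.

[MYP14] J. R. Marden, H. P. Young, and L. Y. Pao. Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization*, 52:2753–2770, 2014.

[PY12] B. S. R. Pradelski and H. P. Young. Learning efficient Nash equilibria in distributed systems. *Games and Economic Behavior*, 75:882–897, 2012.

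[SM26] V. Shah and J. R. Marden. On the fragility of efficiency: Uncoupled learning with a deviant. arXiv:2610.06548, 2026.

[TLL25] J. Taupin, X. Leturc, and C. J. Le Martret. Improved trial and error learning for random games. arXiv:2509.18955, 2025.

[You93] H. P. Young. The evolution of conventions. *Econometrica*, 61:57–84, 1993.

[You09] H. P. Young. Learning by trial and error. *Games and Economic Behavior*, 65:626–643, 2009.
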